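# Distributed Continuous-Time Optimization Without Gradient Bounds: Static Feedback, Cut Vertices, and State Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether single-integrator agents in $\mathbb R^m$ can minimize a sum of convex functions exactly, with no bound on the local gradients and no adaptive gains, diminishing gains or auxiliary states. The algorithms considered are locally bounded static feedback laws. They may be arbitrarily discontinuous in the relative states, but are continuous in an agent's own state and gradient, locally uniformly in the relative states. All Filippov solutions are required to converge. First, it is proved that any such law that solves all quadratic problems with identity Hessians obeys $m$ linear conservation laws at the optimum. Second, it is deduced that no such law exists on a graph with a cut vertex, in any dimension. Third, a static algorithm with bounded inputs is constructed on graphs that admit a certain colored auxiliary graph. It reaches consensus in finite time and asymptotically minimizes every convex sum of continuously differentiable functions with a nonempty bounded optimal set. Finally, solvability is shown to depend on the dimension: on the Petersen graph a law of this class exists if and only if $m\ge2$.**

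***Index Terms*—Cut vertex, distributed optimization, Filippov solutions, lower bounds, static feedback, topological degree.**

## I. Introduction

In distributed optimization, agents that know only their own objective functions must agree on a minimizer of the sum. The local gradients need not vanish there, so an exact algorithm has to cancel them. This is usually done with diminishing gains [1], auxiliary states [2], or a prescribed initialization [3]. Lin, Ren and Farrell [4] showed that the static law

$$u_i=\alpha\sum_{j\in N_i}\operatorname{sgn}(x_j-x_i)-\gamma\nabla f_i(x_i)\tag{1}$$

needs none of these, provided that $\alpha/\gamma$ exceeds a multiple of a known bound on the differences between the local gradients. For general convex functions they added internal variables, either adaptive interaction gains or decaying gradient gains. Later work retains this alternative. Article [5] obtained a threshold that involves only the gradients at the optimum, while [6] and [7] increase a gain or penalty on line.

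It is natural to ask whether a better static law could do without both the bound and the internal variables. The closest lower bounds do not answer this. Article [8] proved that a class of continuous static laws succeeds only if the local functions have a common minimizer. Article [9] excluded linear time-invariant algorithms with one state vector per agent. The examples in [5] concern one particular penalty. Law (1) already escapes the first two results, so an answer must allow discontinuities.

This paper treats static laws with arbitrary measurable dependence on the relative states and continuous dependence on the remaining data (Assumption 1). First, global convergence is shown to force a matrix-weighted form of the cancellation that makes (1) work (Theorem 1). Second, on a graph with a cut vertex, every such law is shown to fail on some quadratic problem, in every dimension (Theorem 2). Hence no law of this class has the guarantees of [4, Theorems 2 and 3]. Third, a static algorithm without a gradient bound is given for graphs that have what we call a carrier (Theorem 3). Finally, we exhibit a network that can solve all these quadratic problems in the plane but cannot solve them all on the line (Theorem 4).

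Several ideas are borrowed. Exchanging one agent's data at an equilibrium is standard in the theory of message spaces [10]. Degree obstructions to discontinuous stabilization appear in [11]. The algorithm rests on Kolmogorov's criterion for detailed balance [12] and on the entropy production formula [13]. An advantage of vectors over scalars is also known in network coding [14].

## II. Notation and Preliminaries

Let $\mathcal I=\{1,\dots,n\}$ with $n\ge3$. The graph $\mathcal G$ on $\mathcal I$ is fixed, undirected and connected, and $N_i$ is the neighbor set of $i$. A cut vertex is one whose removal disconnects the graph. A path or cycle is Hamiltonian if it visits each vertex exactly once. The closed ball of radius $R$ about the origin is $B_R$. Solutions are understood in the sense of Filippov [15].

Call a set-valued map *regular* if it is locally bounded and has a closed graph and nonempty convex values. Let $D\subset\mathbb R^d$ be a ball or a product of balls, and let $H$ be regular, with values in $\mathbb R^d$ and $0\notin H(z)$ on $\partial D$. Separation and a partition of unity give a continuous $w$ on $\partial D$ with $w(z)^Tv>0$ for all $v\in H(z)$. We call $w$ a *guide*.

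Guides form a convex set, so they share one Brouwer degree, $\deg(H,D)$. This is the usual degree of convex-valued maps [16]. It is invariant under regular homotopies with no zero on $\partial D$, is multiplicative on products, and equals the degree of any continuous selection. It vanishes if all values on $\partial D$ lie in a half-space $\{v:w_0^Tv\ge0\}$ with $w_0\ne0$, by the linear homotopy to $w_0$.

*Lemma 1:* Let $F$ be regular on $\mathbb R^d$. Suppose that every maximal solution of $\dot x\in F(x)$ exists on $[0,\infty)$ and tends to $x^*$. Then $0\in F(x)$ if and only if $x=x^*$, and $\deg(F,B_R)=\pm1$ for large $R$.

*Proof:* A zero of $F$ is a constant solution, so it equals $x^*$. If $0\notin F(x^*)$, some linear function increases at a uniformly positive rate near $x^*$, which prevents convergence.

By [17], if no solution escapes in finite time and every complete solution reaches a bounded open set $O$, then there is a smooth radially unbounded $V$ with $\nabla V(x)^Tv<0$ for all $x\notin O$ and $v\in F(x)$. Thus $-\nabla V$ is a guide on large spheres. The gradient of a smooth radially unbounded function with a bounded critical set has degree one on large balls [18]. ■

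The next lemma is a version of Borsuk's theorem.

*Lemma 2:* Let $H$ be regular on $D=B_R\times B_1\subset\mathbb R^d\times\mathbb R^d$, with no zero on $\partial D$. Suppose that $(v,v')\in H(x,b)$ if and only if $(v',v)\in H(x,-b)$, and that $H(x,0)=\{(v,v):v\in F(x)\}$. Then $\deg(H,D)\equiv\deg(F,B_R)\pmod 2$.

*Proof:* Use the coordinates $(v+v',v-v')$. Averaging a guide with its reflection gives a guide $w=(w_1,w_2)$ with $w_1$ even and $w_2$ odd in $b$. We may take $w$ smooth on all of $D$, with the same symmetry. Note that $w_1(\cdot,0)$ is a guide for $F$.

Add $(c,Ab)$ to $w$, with a small generic vector $c$ and matrix $A$. By Sard's theorem the zeros with $b\ne0$ are nondegenerate, and they occur in pairs. At $b=0$ the Jacobian is block diagonal. The choice of $c$ makes the zeros of $w_1(\cdot,0)+c$ nondegenerate, and the choice of $A$ makes the second block invertible at these finitely many points. Counting zeros modulo two proves the claim. ■

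*Lemma 3:* Let $\mathcal A,\mathcal B$ be finite-dimensional spaces of bounded real sequences indexed by $\mathbb Z$, and let $(S\eta)_k=\eta_{k-1}$. For all large $l$, each $\eta\in\mathcal A\cap S^l\mathcal B$ is a finite sum $\eta_k=\sum_jc_j\lambda_j^k$ with $|\lambda_j|=1$.

*Proof:* The space $\mathcal A+\mathcal B$ generates a finitely generated module over the principal ideal domain $\Lambda=\mathbb R[S,S^{-1}]$. Its quotient by the torsion submodule is isomorphic to some $\Lambda^r$. The images of $\mathcal A$ and $\mathcal B$ involve only powers $S^j$ with $|j|\le d$, for some $d$. For $l>2d$ the image of $\eta$ is therefore zero. Hence $\eta$ satisfies a nontrivial linear recurrence with constant coefficients. The solutions of such a recurrence that are bounded on $\mathbb Z$ have the stated form. ■

## III. Limits of Static Feedback

The agents obey $\dot x_i=u_i$ with $x_i\in\mathbb R^m$, and seek a minimizer of $f=\sum_if_i$. Let $E$ be the space of configurations $x\in\mathbb R^{nm}$ modulo common translations, and let $e(x)\in E$ be the class of $x$. A *static law* is

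$$u_i=\Phi_i\big(e(x),x_i,\nabla f_i(x_i)\big),\qquad i\in\mathcal I,\tag{2}$$

where $\Phi_i$ depends on $e(x)$ only through $x_j-x_i$, $j\in N_i$.

*Assumption 1:* Each $\Phi_i$ is Borel measurable and locally bounded. The function $\Phi_i(e,s,h)$ is continuous in $(s,h)$, uniformly for $e$ in bounded sets.

The functions $\Phi_i$ may differ between agents and may be designed for $\mathcal G$. They may couple the coordinates, switch on infinitely many surfaces, and grow arbitrarily fast with the gradient. Law (1) satisfies Assumption 1. Laws that are discontinuous in the gradient do not.

The lower bounds use only the objective functions

$$f_i(s)=\tfrac12\|s\|^2+a_i^Ts,\qquad a_i\in\mathbb R^m.\tag{3}$$

*Definition 1:* Law (2) is *universal* if, for every $a\in\mathbb R^{nm}$ in (3), every maximal solution exists on $[0,\infty)$ and satisfies $x_i(t)\to-\frac1n\sum_ja_j$ for all $i$.

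Neither Lyapunov stability nor a convergence rate is required.

### A. Averaged Inputs at Consensus

A *mean at* $e_0\in E$ is a linear functional $\mu$ on the locally bounded Borel functions on $E$ such that

$$\mu[\varphi]\le\operatorname*{ess\,lim\,sup}_{e\to e_0}\varphi(e)\quad\text{for all }\varphi.\tag{4}$$

Means preserve constants and are applied to vector functions componentwise. They form a convex set $M(e_0)$, which is compact under pointwise convergence. By the Hahn–Banach theorem, for each $\varphi$ some mean attains equality in (4).

Write $M=M(0)$. Write $\varphi\approx\varphi'$ if $\varphi-\varphi'$ has essential limit zero at the origin. Equivalently, $\mu[\varphi]=\mu[\varphi']$ for all $\mu\in M$.

The support function of a Filippov set is the essential upper limit of the corresponding component of the vector field. Under Assumption 1, the Filippov set of (2), (3) is therefore

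$$F_a(x)=\Big\{\big(\mu[\Phi_i(\cdot,x_i,x_i+a_i)]\big)_{i\in\mathcal I}:\ \mu\in M(e(x))\Big\}.\tag{5}$$

Say that $\mu\in M$ *balances* $g\in\mathbb R^{nm}$ at $s$ if $\mu[\Phi_i(\cdot,s,g_i)]=0$ for all $i$. If $s$ is omitted, it is zero. Put

$$\phi_i(h)=\Phi_i(\cdot,0,h),\qquad \Pi=\Big\{g:\sum_ig_i=0\Big\}.$$

By Assumption 1, $\mu[\phi_i(h)]$ is jointly continuous in $(\mu,h)$.

*Lemma 4:* Suppose that (2) is universal and satisfies Assumption 1.

(a) Some mean balances $g$ at $s$ if and only if $g\in\Pi$.

(b) If $\mu$ balances $g$ at $s$, then $g_i$ is the only zero of $h\mapsto\mu[\Phi_i(\cdot,s,h)]$.

*Proof:* For $a_i=g_i-s$, the point $s$ is optimal exactly when $g\in\Pi$. So (a) follows from (5) and Lemma 1. If $h$ is a zero in (b), then $\mu$ still balances $g$ after $g_i$ is replaced by $h$. By (a), $h=g_i$. ■

### B. Conservation Laws

We first show that the zero in Lemma 4(b) cannot be removed by a small change of the mean.

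*Proposition 1:* Suppose that (2) is universal and satisfies Assumption 1. If $\mu$ balances $g$, then each map $h\mapsto\mu[\phi_i(h)]$ has odd degree on balls about $g_i$.

*Proof:* For $x,b\in\mathbb R^{nm}$, let $\Psi(x,b)$ be the function

$$e\mapsto\big(\Phi_i(e,x_i,x_i+g_i+b_i)\big)_{i\in\mathcal I}.$$

By Lemma 1, choose $R>1$ with $\deg(F_g,B_R)=\pm1$. On $D=B_R\times B_1$ define, for $t\in[0,1]$,

$$\begin{aligned}
H_t(x,b)&=\big\{\big(\nu[\Psi(x,tb)],\ \nu[\Psi(x,-b)]\big)\big\},\\
H'_t(x,b)&=\big\{\big(\nu[\Psi(x,0)],\ (1-t)\nu[\Psi(x,-b)]+t\mu[\Psi(0,-b)]\big)\big\},
\end{aligned}$$

where $\nu$ ranges over $M(e(x))$. By (4) and Assumption 1, the support functions are upper semicontinuous in $(t,x,b)$. Both homotopies are thus regular.

Suppose that $\nu$ gives a zero of $H_t(x,b)$. Then $0\in F_{g+tb}(x)$, so $x=(s,\dots,s)$ with $s=-\frac tn\sum_ib_i$, and $\|x\|\le1$. The mean $\nu$ balances both $(s+g_i+tb_i)_i$ and $(s+g_i-b_i)_i$ at $s$. Lemma 4(b) gives $b=0$.

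Suppose that $\nu$ gives a zero of $H'_t(x,b)$. Then $x=0$ and $\nu$ balances $g$. The mean $(1-t)\nu+t\mu$ balances both $g$ and $g-b$, so again $b=0$.

Neither homotopy has a zero on $\partial D$, and $H_0=H'_0$. By Lemma 2, $H_1$ has odd degree. Hence so does

$$H'_1(x,b)=F_g(x)\times\big\{(\mu[\phi_i(g_i-b_i)])_{i\in\mathcal I}\big\}.$$

By the product formula, each factor has odd degree. ■

*Theorem 1:* Suppose that (2) is universal and satisfies Assumption 1. For every $g\in\Pi$ there are invertible matrices $W_1,\dots,W_n\in\mathbb R^{m\times m}$ such that

$$\sum_{i=1}^nW_i\,\phi_i(g_i)\approx0.\tag{6}$$

*Proof:* Let $C=F_g(0)$. Fix an agent $c$, and let $\pi$ delete the $c$th block of a vector. For $h\in\mathbb R^{(n-1)m}$, put

$$K(h)=\{\nu\in M:\nu[\phi_i(h_i)]=0\text{ for all }i\ne c\}.$$

This set is convex, and it is nonempty by Lemma 4(a).

We first prove that every $\nu\in K(\pi g)$ balances $g$. Let $\mu$ balance $g$, and put $\mu_t=(1-t)\mu+t\nu$. By Proposition 1, the map $h_c\mapsto\mu_t[\phi_c(h_c)]$ has a zero for small $t>0$. Since $\mu_t\in K(\pi g)$, Lemma 4(a) shows that this zero is $g_c$. Linearity gives $\nu[\phi_c(g_c)]=0$. This holds for every $g\in\Pi$, and in particular

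$$C\cap\ker\pi=\{0\}.\tag{7}$$

We next prove that $0$ is interior to $\pi C$. For $b$ in the unit ball of $\mathbb R^{(n-1)m}$, let

$$Q_t(b)=\big\{(\nu[\phi_i(g_i+(t-1)b_i)])_{i\ne c}:\ \nu\in K(\pi g+tb)\big\}.$$

This homotopy is regular because $M$ is compact. Each $\nu\in K(\pi g+tb)$ is a balancing mean by the first step. Lemma 4(b) therefore excludes zeros with $b\ne0$.

The map $Q_0$ has the selection $b\mapsto(\mu[\phi_i(g_i-b_i)])_{i\ne c}$, whose degree is odd. So the values of $Q_1$ lie in no closed half-space with $0$ on its boundary. They lie in the convex set $\pi C$, which proves the claim.

The relative interior of $C$ projects onto that of $\pi C$ [19, Theorem 6.6]. By (7), $0$ is therefore in the relative interior of $C$, and $\pi$ maps $L=\operatorname{span}C$ isomorphically onto $\mathbb R^{(n-1)m}$. Thus $L=\{v:\sum_iW_iv_i=0\}$ for some $m\times m$ matrices, which gives (6). Since $L\cap\ker\pi=\{0\}$ for every choice of $c$, each $W_c$ is invertible. ■

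*Remark 1:* Law (1) satisfies (6) with $W_i=I$, because the sign terms cancel in pairs. Theorem 1 derives such a cancellation from convergence, with no symmetry assumption.

### C. Graphs With a Cut Vertex

For a partition $\mathcal I=A\cup\{c\}\cup B$ with $A,B$ nonempty, use the coordinates $e_A=(x_i-x_c)_{i\in A}$ and $e_B=(x_i-x_c)_{i\in B}$ on $E$. Say that the law *splits* if there is such a partition for which every $\phi_i(h)$ is equivalent under $\approx$ to a function of $e_A$ when $i\in A$, and to a function of $e_B$ when $i\in B$.

*Proposition 2:* A universal law satisfying Assumption 1 does not split.

*Proof:* Suppose that it splits, and replace the $\phi_i(h)$, $i\ne c$, by the equivalent functions. For $\mu,\nu\in M$, the functional

$$\varphi(e_A)+\varphi'(e_B)\mapsto\mu[\varphi]+\nu[\varphi']$$

satisfies (4), since essential upper limits in separate variables add. It extends to a mean $\mu*\nu\in M$ by the Hahn–Banach theorem.

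We first confine the input of agent $c$ to a finite-dimensional space. Let $X_A$ be spanned by the constants and the components of $\phi_i(0)$, $i\in A$, and define $X_B$ likewise. Fix $i_A\in A$, $i_B\in B$ and $y\in\mathbb R^m$.

Apply Theorem 1 with $g_c=y$, $g_{i_B}=-y$ and all other blocks zero. It gives $\phi_c(y)\approx\alpha(e_A)+\beta(e_B)$ with $\alpha\in X_A^m$. Using $i_A$ in place of $i_B$ gives $\phi_c(y)\approx\alpha'(e_A)+\beta'(e_B)$ with $\beta'\in X_B^m$. Applying $\mu*\nu$ yields $\nu[\beta-\beta']=\mu[\alpha'-\alpha]$ for all $\mu,\nu$. So $\beta-\beta'$ is equivalent to a constant, and

$$\phi_c(y)\approx\alpha_y+\beta_y,\qquad \alpha_y\in X_A^m,\quad\beta_y\in X_B^m.\tag{8}$$

Let $K_A(z)$ be the set of means in $M$ that annihilate $\phi_{i_A}(z)$ and all $\phi_i(0)$ with $i\in A\setminus\{i_A\}$. Define $K_B(z)$ likewise. These sets are nonempty by Lemma 4(a). For $\mu\in K_A(z)$ and $\nu\in K_B(z')$, the mean $\mu*\nu$ annihilates the corresponding inputs of all agents other than $c$. Theorem 1 and Lemma 4(a) then give

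$$\mu[\alpha_y]+\nu[\beta_y]=0\iff y+z+z'=0.\tag{9}$$

By (9), $\eta_y(z)=\mu[\alpha_y]$ does not depend on the choice of $\mu\in K_A(z)$, and $\eta_y:\mathbb R^m\to\mathbb R^m$ is injective. It is bounded by (4). Its graph is closed because $M$ is compact, so it is continuous.

Fix a unit vector $v$. For $k\in\mathbb Z$, choose $\mu_k\in K_A(kv)$ and $\nu_k\in K_B(-kv)$. The spaces

$$\mathcal A=\{(\mu_k[\varphi])_k:\varphi\in X_A\},\qquad\mathcal B=\{(\nu_k[\varphi])_k:\varphi\in X_B\}$$

satisfy the hypothesis of Lemma 3. Take $l$ large and $y=-lv$. By (9),

$$\eta_y(kv)=\mu_k[\alpha_y]=-\nu_{k-l}[\beta_y].$$

Each component of this sequence lies in $\mathcal A\cap S^l\mathcal B$, and is therefore a finite combination of sequences $\lambda^k$ with $|\lambda|=1$.

By compactness of the torus, there are integers $k_j\to\infty$ with $\lambda^{k_j}\to1$ for all of these finitely many $\lambda$. Hence $\eta_y(k_jv)\to\eta_y(0)$. By invariance of domain, $\eta_y(B_1)$ is a neighborhood of $\eta_y(0)$. It thus contains $\eta_y(k_jv)$ for some $k_j>1$, which contradicts injectivity. ■

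*Theorem 2:* Suppose that $\mathcal G$ has a cut vertex. For every $m\ge1$, no static law satisfying Assumption 1 is universal.

*Proof:* Let $c$ be a cut vertex, $A$ a component of $\mathcal G-c$, and $B$ the remaining agents. Every static law splits for this partition, so Proposition 2 applies. ■

*Remark 2:* Theorems 2 and 3 of [4] cover all connected graphs and all problems (3). Under Assumption 1, their internal variables cannot be removed even on a fixed path of three agents, and even if finite-time consensus is given up.

## IV. A Static Algorithm Without Gradient Bounds

The algorithm is specified by an auxiliary graph, chosen in advance from $\mathcal G$ and $m$. We speak of its nodes and arcs, to distinguish them from the vertices and edges of $\mathcal G$.

*Definition 2:* A *carrier of rank $m$* for $\mathcal G$ is a finite multigraph $\mathcal H$, with arcs colored by the agents, that has two properties.

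(a) Each color has $m$ arcs, and deleting them leaves a spanning tree of $\mathcal H$.

(b) Each node is assigned an edge $\{i,j\}$ of $\mathcal G$, and all arcs at that node have color $i$ or $j$.

Orient the arcs arbitrarily. A circulation is a real vector on the arcs with zero net inflow at each node. By (a), the circulations form a space of dimension $m$. Fix a linear isomorphism $s\mapsto(\ell_k^Ts)_k$ from $\mathbb R^m$ onto this space, where $k$ indexes the arcs.

A circulation supported on a tree is zero. Hence the vectors $\ell_k$ of each color form a basis of $\mathbb R^m$. Let the $d_k$ of that color be the dual basis. For an arc $k$ of color $i$, put

$$y_k=\ell_k^Tx_i,\qquad\theta_k=d_k^T\nabla f_i(x_i).$$

The $y_k$ are linear coordinates on $\mathbb R^{nm}$.

Let $z_p$ be the net inflow of $y$ at node $p$. Then $\sum_pz_p=0$, and $z=0$ exactly at consensus. If $p$ is assigned $\{i,j\}$, then $z_p$ is a nonzero linear function of $(x_i,x_j)$ that vanishes when $x_i=x_j$. Both agents can therefore compute it from $x_j-x_i$.

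Define

$$r(\theta)=\frac1{1+\exp\theta},\qquad\sigma_p=\frac{1+\operatorname{sgn}z_p}2,\qquad\psi(z)=-\min\Big\{1,\sqrt{\max\{-z,0\}}\Big\}.$$

With arc $k$ running from $p_k$ to $q_k$, the algorithm is

$$\begin{aligned}
u_i&=\sum_{k\text{ of color }i}\big[J_k+\psi(z_{p_k})-\psi(z_{q_k})\big]d_k,\\
J_k&=r(\theta_k)\sigma_{p_k}-r(-\theta_k)\sigma_{q_k}.
\end{aligned}\tag{10}$$

It has the form (2) and satisfies Assumption 1. Its inputs obey $\|u_i\|\le2m\max_k\|d_k\|$ for all objective functions.

*Theorem 3:* Suppose that $\mathcal G$ has a carrier of rank $m$. Let the $f_i$ be continuously differentiable, and let $f=\sum_if_i$ be convex with a nonempty bounded set $X$ of minimizers. Under (10), every solution reaches consensus in finite time, remains at consensus, and satisfies $\operatorname{dist}(x_i(t),X)\to0$. In particular, (10) is universal.

*Proof:* The inputs are bounded, so solutions exist for all $t\ge0$. Outside the null set where some $z_p$ vanishes, at least one $z_p$ is positive. Hence a Filippov solution satisfies (10) almost everywhere, with values $\sigma_p\in[0,1]$ such that

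$$\sum_p\sigma_p\ge1,\qquad\sigma_p=0\ \text{ if }z_p<0.\tag{11}$$

We first prove consensus. Write $\psi_p=\psi(z_p)$, and let $V=\sum_p\int_0^{z_p}\psi(\zeta)\,d\zeta$. This function is nonnegative and vanishes exactly at $z=0$. Since $\psi_p\sigma_p=0$,

$$\dot V=\sum_k\big[r(\theta_k)\sigma_{p_k}\psi_{q_k}+r(-\theta_k)\sigma_{q_k}\psi_{p_k}\big]-\sum_k(\psi_{p_k}-\psi_{q_k})^2.$$

The first sum is nonpositive. Let $\rho=\max_p(-z_p)$. A path of at most $nm$ arcs joins a node with $\psi_p^2=\min\{1,\rho\}$ to a node with $\psi_p=0$. Also $V\le nm\rho^{3/2}$. The Cauchy–Schwarz inequality gives

$$\dot V\le-\frac1{nm}\min\Big\{1,\Big(\frac V{nm}\Big)^{2/3}\Big\}.$$

So $V$ reaches zero in finite time and stays there.

From then on $x_i=s(t)$ for all $i$, and $\dot y=J$ is a circulation almost everywhere. A node with $\sigma_p=0$ adjacent to a node with $\sigma_q>0$ would have positive net inflow of $J$. By (11) and connectivity, all $\sigma_p$ are therefore positive.

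Put $J_k^+=r(\theta_k)\sigma_{p_k}$ and $J_k^-=r(-\theta_k)\sigma_{q_k}$. Then

$$\theta_k=\ln\sigma_{p_k}-\ln\sigma_{q_k}-\ln(J_k^+/J_k^-).$$

Differences of node potentials are orthogonal to circulations, so

$$\frac d{dt}f(s)=\sum_k\theta_kJ_k=-\sum_k(J_k^+-J_k^-)\ln\frac{J_k^+}{J_k^-}\le0.\tag{12}$$

If equality holds, then $\theta$ is itself a difference of node potentials. It is then orthogonal to every circulation, and $\nabla f(s)=\sum_k\theta_k\ell_k=0$.

The sublevel sets of $f$ are compact. Suppose that $f(s(t))$ decreases from $f_0$ to a limit $f_\infty>\min f$. Consider the pairs $(s,\sigma)$ for which $f_\infty\le f(s)\le f_0$, $\sigma_p\in[0,1]$, $\sum_p\sigma_p\ge1$, and $J$ is a circulation. They form a compact set on which the continuous function $\sum_k\theta_kJ_k$ is negative. Then (12) forces $f(s(t))\to-\infty$, which is impossible. Hence $f(s(t))\to\min f$ and $\operatorname{dist}(s(t),X)\to0$. ■

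## V. Examples and the Role of the Dimension

Say that a node *lies at* vertex $i$ if its assigned edge contains $i$. A Hamiltonian path $i_1,\dots,i_n$ of $\mathcal G$ defines an *ear*. This is a new path of $n$ arcs with these colors, whose interior nodes are assigned the edges $\{i_k,i_{k+1}\}$. Its ends are attached to existing nodes lying at $i_1$ and $i_n$.

Deleting one color leaves only pendant pieces of the ear. So adding an ear to a carrier gives a carrier whose rank is larger by one. A Hamiltonian cycle gives a carrier of rank one, namely a cycle colored in the same order, and hence carriers of all ranks. The next result shows that higher dimensions admit further graphs.

*Theorem 4:* Consider static laws satisfying Assumption 1.

(a) On the Petersen graph, a universal law exists if and only if $m\ge2$.

(b) Suppose that $\mathcal G$ has no cycle of length $3$, $4$ or $n$, and that $\mathcal G-i$ has a Hamiltonian cycle for every $i$. Then a universal law exists for all $m\ge2n-1$, and none exists for $m=1$.

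The proof needs one more lemma. For $m=1$, regard functions on $E$ as translation-invariant functions of $x\in\mathbb R^n$. With $\delta_j$ the $j$th unit vector, put

$$D_j\varphi(x,\tau)=\varphi(x+\tau\delta_j)-\varphi(x).$$

Let $D_{jk}\varphi(x,\tau,\tau')$ be the mixed difference with independent increments in $x_j$ and $x_k$. The relation $\approx$ now refers to $(e,\tau,\tau')\to0$. It is preserved by surjective linear substitutions.

*Lemma 5:* Let $\varphi$ be a locally bounded Borel function on $E$, with $m=1$.

(a) If $D_{jk}\varphi\approx0$ for all $k\ne j$, then $D_j\varphi\approx0$.

(b) For a partition as in Section III.C, if $D_j\varphi\approx0$ for all $j\in B$, then $\varphi$ is equivalent to a function of $e_A$. If $D_j\varphi\approx0$ for all $j$, then $\varphi$ is equivalent to a constant.

*Proof:* (a) Shifting $x_j$ by $\tau'$ has the same effect as shifting all other coordinates by $-\tau'$. Telescoping gives $D_j\varphi(x+\tau'\delta_j,\tau)\approx D_j\varphi(x,\tau)$.

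For an integer $l$, replace $(x,\tau')$ by $(x+l\tau\delta_j,\tau'-l\tau)$. The left side is unchanged, so $D_j\varphi(x+l\tau\delta_j,\tau)\approx D_j\varphi(x,\tau)$. Summing over $0\le l<K$ gives

$$K\,D_j\varphi(x,\tau)\approx\varphi(x+K\tau\delta_j)-\varphi(x).$$

The essential upper limit of the absolute value of the right side is bounded independently of $K$. Hence $D_j\varphi\approx0$.

(b) Telescoping gives $\varphi(e_A,e_B)\approx\varphi(e_A,e'_B)$. Average over $\|e'_B\|\le\|e_A\|$. In the second case $\varphi(e)\approx\varphi(e')$, so the essential upper and lower limits agree. ■

*Proof of Theorem 4:* We first construct the carriers required by Theorem 3, and then treat $m=1$.

*1) The Petersen graph.* Label the outer cycle $0,1,2,3,4$, the inner cycle $5,7,9,6,8$, and the spokes $\{i,i+5\}$. Let $\mathcal H$ consist of three internally disjoint paths from a node $p$ to a node $q$, with arc colors

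$$(0,1,2,3),\qquad(0,1,6,8,5,7,9,4),\qquad(4,9,6,8,5,7,2,3).$$

Consecutive colors are adjacent in $\mathcal G$. Assign $\{0,4\}$ to $p$ and $\{3,4\}$ to $q$. Each color occurs once on each of exactly two paths, so its deletion leaves a spanning tree. This is a carrier of rank two. Ears along the Hamiltonian path $0,1,6,8,5,7,9,4,3,2$ give all higher ranks.

*2) The graphs in (b).* For distinct vertices $j,a,i$, some Hamiltonian path starts at $j$ and visits $a$ before $i$. Indeed, step from $j$ to a neighbor other than $i$, and follow a Hamiltonian cycle of $\mathcal G-j$ in the appropriate direction.

Start with a single path from $p$ to $q$, colored by a Hamiltonian path $v_1,\dots,v_n$. Assign $\{v_1,v_2\}$ to $p$ and $\{v_{n-1},v_n\}$ to $q$. After any number of ears are added, deleting one color leaves two trees, one containing $p$ and the other $q$. Call a node *good for* a set $T$ of colors if it is in the tree of $q$ for each color in $T$.

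We claim that, for every vertex $a$ and nonempty $T\subset\mathcal I\setminus\{a\}$, at most $2|T|-1$ ears produce a node that lies at $a$ and is good for $T$.

If $T=\{i\}$, choose $j\in\{v_{n-1},v_n\}\setminus\{i\}$. If $j=a$, take $q$. Otherwise attach at $q$ an ear that starts with $j$ and visits $a$ before $i$, and take the node after its arc of color $a$.

If $T$ contains distinct $i,j$, take a Hamiltonian path that starts at $j$ and visits $a$ before $i$. It divides $T$ into nonempty sets $T_1$ before $a$ and $T_2$ after $a$. By induction, the corresponding ear can start at a node good for $T_2$ and end at a node good for $T_1$. The node after its arc of color $a$ is then good for $T$. This proves the claim.

Now add an ear colored $v_1,\dots,v_n$, starting at a node good for $\mathcal I\setminus\{v_1\}$ and ending at $q$. Its first interior node is assigned $\{v_1,v_2\}$ and is good for $\mathcal I$. Identifying this node with $p$ joins the two trees for every color. The result is a carrier of rank at most $1+(2n-3)+1=2n-1$. Further ears give all higher ranks.

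*3) Nonexistence for $m=1$.* In both cases $\mathcal G$ has no cycle of length $3$, $4$ or $n$. Suppose that a universal law exists. Theorem 1 gives nonzero scalars $w_i(g)$ with

$$\sum_iw_i(g)\phi_i(g_i)\approx0,\qquad g\in\Pi.\tag{13}$$

Apply $D_{jk}$ to (13). If $j,k$ are not adjacent, at most one term depends on both $x_j$ and $x_k$. So $D_{jk}\phi_i(h)\approx0$ for all $i,h$.

If $j,k$ are adjacent, only the terms $i=j,k$ remain. Since $g_j$ and $g_k$ can be chosen independently, there are two possibilities. Either $D_{jk}\phi_i(h)\approx0$ for all $i,h$, or there are a function $\xi\not\approx0$ and nowhere vanishing scalar functions $c_{jk},c_{kj}$ with

$$D_{jk}\phi_j(h)\approx c_{jk}(h)\xi,\qquad D_{jk}\phi_k(h)\approx-c_{kj}(h)\xi.$$

In the latter case call the edge *active*. On an active edge,

$$w_j(g)c_{jk}(g_j)=w_k(g)c_{kj}(g_k).\tag{14}$$

By Lemma 5(a), $D_j\phi_i(h)\approx0$ unless $j=i$ or $\{i,j\}$ is active. If the graph of active edges on $\mathcal I$ were disconnected or had a cut vertex, the law would split by Lemma 5(b). Proposition 2 excludes this. Hence any two active edges at a vertex lie on a cycle of active edges.

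Multiply (14) around such a cycle. With $k^+$ and $k^-$ denoting the neighbors of $k$ on it,

$$\prod_k\frac{c_{kk^+}(g_k)}{c_{kk^-}(g_k)}=1.$$

The cycle misses a vertex, so the $g_k$ in this product are unconstrained. Each factor is therefore constant. It follows that $c_{ij}(h)=\rho_i(h)c_{ij}(0)$, with $\rho_i$ nowhere zero and independent of $j$.

All mixed differences of $\phi_i(h)/\rho_i(h)-\phi_i(0)$ are now equivalent to zero. Lemma 5 gives constants $b_i(h)$, with $b_i(0)=0$, such that

$$\phi_i(h)\approx\rho_i(h)\big[\phi_i(0)+b_i(h)\big].\tag{15}$$

By (14) and connectivity, $(w_i(g)\rho_i(g_i))_i$ is proportional to $(w_i(0))_i$. So (13) becomes $\sum_iw_i(0)b_i(g_i)=0$ on $\Pi$. Since $n\ge3$, this implies that $b_1$ is additive.

The function $b_1$ is also bounded, because $b_1(h)=-\mu[\phi_1(0)]$ for a mean $\mu$ that annihilates $\phi_1(h)$. Thus $b_1=0$. By (15), a mean that balances $0$ annihilates every $\phi_1(h)$, which contradicts Lemma 4(b). ■

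## VI. Conclusion

Exact distributed optimization without a gradient bound was studied for static laws satisfying Assumption 1. Global convergence was shown to force $m$ conservation laws, and these rule out every graph with a cut vertex in every dimension. A static algorithm with bounded inputs was given for graphs with a carrier, and the Petersen graph was shown to admit a universal law exactly when $m\ge2$.

These results do not characterize all graphs. In particular, we do not know whether a universal law in dimension $m\ge2$ requires a carrier of rank $m$. The lower bounds also leave open laws that are discontinuous in an agent's own state or gradient.
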